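# Linear signaling equilibria for dynamic LQG games: existence is hard at three stages and undecidable over all horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-player finite horizon linear quadratic Gaussian (LQG) games with private types and public actions. Vasal and Anastasopoulos gave a backward-forward algorithm that produces a linear perfect Bayesian equilibrium when its matrix equations are solvable, and left the general existence question open. We prove lower bounds on any answer to it. The bounds concern equilibria in which each action is affine in the player's current type, with a gain that does not depend on the public history. For time-invariant games with rational data, positive definite costs and suitable fixed dimensions, it is undecidable whether such an equilibrium exists for every horizon. Existence for one horizon, given in binary, is NEXP-hard. If the dimensions may grow, solvability of the equations is complete for the existential theory of the reals at three stages. With scalar actions and time-varying dynamics, it is NP-hard. The lower bounds allow arbitrary off-path beliefs. They hold in games whose complete information version has a unique, myopic equilibrium, so the difficulty comes entirely from signaling.

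## I. Introduction

In centralized LQG control with positive definite costs, an optimal linear strategy exists for every horizon, and each step of the Riccati recursion determines one gain [1]. With several controllers and different information, an action can also carry a message. Linear strategies may then be suboptimal [2], and a discrete version of the resulting problem is NP-complete [3]. The survey [4] collects hardness and undecidability results in control.

When the controllers have different objectives, the usual solution concept is perfect Bayesian equilibrium (PBE) [5]. Gupta, Nayyar, Langbort and Başar [6] computed equilibria of LQG games in which common beliefs do not depend on strategies. Vasal and Anastasopoulos [7] allowed this dependence, which is what makes signaling possible. Using the decomposition developed in [8], they reduced the construction of a linear PBE to one algebraic matrix equation per stage. They proposed a one-step solvability criterion for scalar actions and a finite system of steady state equations, and left existence in general open. Related backward-forward methods have since been given for dependent types [9] and for approximate equilibria of zero-sum games [10].

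It is known that signaling games with a continuum of actions can lack sequential equilibria [11], and that finite dynamic games can lack belief-based ones [12]. There are also lower bounds for finite games. Finding out whether an equilibrium satisfies additional constraints can be complete for the existential theory of the reals [13], [14], or undecidable [15]. We know of no earlier complexity lower bound for signaling equilibria of LQG games.

In this paper, we show that the recursion of [7] can carry out arbitrary computations. All our games have rational data and positive definite costs. *Linear* always means that the gain on a player's own type is independent of the public history, as it is in [7]. Our contributions are:

- **(a)** We identify a family of games whose linear equilibria correspond to chains of symmetric matrix square roots, whatever the off-path beliefs.
- **(b)** We show that a time-invariant game in this family can simulate any bounded transition system defined by quadratic equations. Actions do not affect types in this game, and types six or more periods apart are independent.
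- **(c)** We deduce that existence of a linear equilibrium for all horizons is undecidable in suitable fixed dimensions, even among games known to have a steady state. Existence for a horizon given in binary is NEXP-hard in suitable fixed dimensions. With unrestricted dimensions, solvability of the equations of [7] is $\exists\mathbb R$-complete for each fixed horizon $T\ge3$.
- **(d)** For scalar actions and time-varying dynamics, we show that existence is NP-hard, although each stage requires solving only one scalar quadratic equation.

Several ingredients are borrowed. The sender's cost resembles Bernheim's conformity model [16], and its first-order condition is the usual one for separating equilibria [17]. Computing with circles and linear constraints is familiar from planar linkages [18]. Obtaining squares from inverses follows [19], and the encoding of Turing machines follows [20], [21]. The new step is to make one time-invariant signaling recursion choose real numbers, test them, and pass them to the next stage.

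Section II gives the model and Section III the equilibrium concepts. Section IV contains the main results. Section V discusses existence conditions and steady states, and Section VI concludes.

### A. Notation

Subscripts denote time and superscripts denote players. We write $quad(A;B)=B^\top AB$, and $A^+$ for the pseudo-inverse. The norms $|\cdot|$ and $\|\cdot\|$ are the Euclidean and operator norms. For a symmetric matrix $X$, we put $X[\xi,\zeta]=\xi^\top X\zeta$ and $X[\xi]=X[\xi,\xi]$.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding an existential sentence over the reals. NEXP is nondeterministic exponential time. The class $\Pi_1$ consists of the complements of recursively enumerable sets.

## II. Model

We use the model of [7]. At each time $t=1,\dots,T$, player $i\in\{1,2\}$ knows her types $x^i_{1:t}$ and the public history $h=u_{1:t-1}$. The players then choose $u^i_t\in\mathbb R^{m_i}$ simultaneously. The types $x_t^i\in\mathbb R^{n_i}$ follow
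$$x^i_{t+1}=A^i_tx^i_t+B^i_tu_t+w^i_t ,$$
where $x^i_1\sim N(0,\Sigma^i_1)$ and $w^i_t\sim N(0,Q^i)$ are mutually independent. Player $i$ minimizes the expected sum of stage costs $R^i(x_t,u_t)$. Throughout, each $R^i$ is a positive definite quadratic form and all data are rational. A game is *time-invariant* if $A_t^i$ and $B_t^i$ do not depend on $t$.

All our lower bounds use the following subclass, which we call **forecasting games**. Player 1 has type $x^1=(x,x')\in\mathbb R^d\times\mathbb R^{d'}$ and action $u\in\mathbb R^d$. Player 2 has a scalar type $x^2$ and action $v\in\mathbb R^{d'}$. The parameters are a $d\times d$ matrix $F_t$, two $d'\times d$ matrices $J$ and $C_t$, and a $d'\times d'$ matrix $H\succ0$. With $E_t=C_t-JF_t$, the dynamics are
$$A^1_t=\begin{bmatrix}F_t&0\\E_t&0\end{bmatrix},\qquad A^2_t=0,\qquad B^i_t=0,\qquad \Sigma^i_1=Q^i=I .$$
The costs are
$$\begin{aligned}R^1&=|u-2x|^2+v^\top Hv+|x^1|^2+|x^2|^2,\\ R^2&=|v-Ju-x'|^2+|u|^2+|x^1|^2+|x^2|^2 .\end{aligned}$$

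Both costs are positive definite. Player 2 forecasts $Ju+x'$. Player 1 wants to track her type, but she also wants the forecast to be small. If types were public, backward induction would give the unique subgame perfect equilibrium $u=2x$, $v=2Jx+x'$ for every horizon.

## III. Preliminaries

### A. Solution concept

A *linear equilibrium* consists of strategies
$$u^i_t=L^i_tx^i_t+m^i_t(h)$$
and common beliefs $\pi^i_t[h]$ on $x^i_t$. The matrices $L^i_t$ do not depend on $h$, while the intercepts $m_t^i$ are arbitrary Borel functions. Two conditions are required.

1. **Consistency.** The belief $\pi^i_1$ is the prior. There are Borel posteriors $\nu^i_t[h,u^i]$, with finite second moments, that form a version of the conditional law of $X\sim\pi^i_t[h]$ given $L^i_tX+m^i_t(h)=u^i$. The next belief $\pi^i_{t+1}[h,u_t]$ is obtained by passing $\nu^i_t[h,u^i_t]$ through the dynamics.
2. **Sequential rationality.** After every $h$ and for every own type, player $i$ cannot lower her expected remaining cost under $\pi^{-i}_t[h]$ by changing her strategy. Deviations may be nonlinear or randomized.

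Thus posteriors after unexpected actions are unrestricted, apart from measurability and finite second moments. In particular, they need not be Gaussian.

### B. Kalman equilibria

The algorithm of [7] looks for strategies $u^i_t=L^i_tx^i_t+M^i_t\hat x_t$ with Gaussian beliefs $N(\hat x^i_t,\Sigma^i_t)$, where $\hat x_t=(\hat x^1_t,\hat x^2_t)$. After every action, the beliefs are updated by
$$\begin{aligned}
G^i_t&=\Sigma^i_tL^{i\top}_t\big(L^i_t\Sigma^i_tL^{i\top}_t\big)^+,\\
\hat x^i_{t+1}&=A^i_t\hat x^i_t+B^i_tu_t+A^i_tG^i_t\big(u^i_t-L^i_t\hat x^i_t-M^i_t\hat x_t\big),\\
\Sigma^i_{t+1}&=A^i_t(I-G^i_tL^i_t)\Sigma^i_t(I-G^i_tL^i_t)^\top A^{i\top}_t+Q^i .
\end{aligned}\tag{1}$$
Player $i$'s cost-to-go is then a quadratic form $V^i_t$ in $(x^i_t,\hat x_t)$ plus a constant, with $V^i_{T+1}=0$.

We call the profile a *Kalman equilibrium* if, for all $i$, $t$ and $(x^i_t,\hat x_t)$, the prescribed action minimizes the expected stage cost plus cost-to-go. These are the equations of [7] along the covariance path generated by (1). Every successful run of that algorithm therefore yields a Kalman equilibrium.

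Every Kalman equilibrium is a linear equilibrium. Indeed, $(x^i_t,\hat x_t)$ is a controlled Markov state for player $i$, and the condition above is her Bellman equation (compare [7, Theorem 2]).

**Lemma 1.** *Given a game and a horizon $T$, one can write an existential sentence over the reals that holds exactly when a Kalman equilibrium exists. This takes time polynomial in $T$ and the size of the data.*

*Proof.* See Appendix A. ∎

## IV. Computation by signaling equilibria

We first determine the linear equilibria of forecasting games.

**Lemma 2.** *For a forecasting game with horizon $T$, the following are equivalent.*

1. *There is a linear equilibrium.*
2. *There is a Kalman equilibrium.*
3. *There are symmetric matrices $Y_1,\dots,Y_T$, with every $I+Y_t$ invertible, such that*
$$Y_T=I,\qquad Y_t^2=I-quad\big(H;\,JY_{t+1}F_t+C_t\big)\quad(1\le t<T).\tag{2}$$

*In every linear equilibrium, $u_t=(I+Y_t)x_t$ for such a sequence.*

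*Proof.* See Appendix B. ∎

We will use one time-invariant case. Let $F,C$ be any $d\times d$ matrices, and let $\Gamma\prec I$ be symmetric. Take $d'=2d$ and
$$F_t=F,\qquad J=\begin{bmatrix}I\\0\end{bmatrix},\qquad C_t=\begin{bmatrix}C\\I\end{bmatrix},\qquad H=\begin{bmatrix}I&0\\0&I-\Gamma\end{bmatrix}.$$
Then (2) becomes
$$Y_T=I,\qquad Y_t^2=\Gamma-(Y_{t+1}F+C)^\top(Y_{t+1}F+C).\tag{3}$$
Since $Y_t^2\preceq\Gamma\prec I$ for $t<T$, the invertibility condition is automatic.

Square roots give the recursion a way to choose real numbers. For $\rho>0$, the symmetric $2\times2$ square roots of $\rho^2I$ are $\pm\rho I$ and the scaled reflections
$$\rho\begin{bmatrix}p&q\\q&-p\end{bmatrix},\qquad p^2+q^2=1 .\tag{4}$$
The first column of such a root always lies on the circle of radius $\rho$, and every point of that circle occurs. The next lemma shows that linear constraints on these points can express any bounded quadratic system.

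**Lemma 3.** *Let a system of rational equations of degree at most two in $N$ variables be given. One can construct in polynomial time a system of rational affine equations in $(p_i,q_i)_{i\le K}$, $K\ge N$, with the following property. A vector is a solution of the first system in $[-1,1]^N$ if and only if it equals $(p_1,\dots,p_N)$ for a solution of the second with $p_i^2+q_i^2=1$ for all $i$. The number $K$ and the number of affine equations depend only on $N$ and the number of given equations.*

*Proof.* See Appendix C. ∎

A *transition system* consists of two rational states $s_0,s_1\in[-1,1]^r$ and a finite list $\mathcal P$ of rational polynomials of degree at most two in $(s,s',z)\in\mathbb R^r\times\mathbb R^r\times\mathbb R^n$. We write $s\to s'$ if $s,s'\in[-1,1]^r$ and $\mathcal P(s,s',z)=0$ for some $z\in[-1,1]^n$. A *run of length $k\ge1$* is a chain $s_0\to s_1\to\dots\to s_k$ that starts with the two given states.

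**Theorem 1.** *From any transition system one can construct in polynomial time a time-invariant forecasting game with $(A^1)^6=0$ such that, for every $T\ge3$, the game has a linear equilibrium with horizon $T$ if and only if the system has a run of length $T-2$. The dimensions of the game depend only on $r$, $n$ and the number of polynomials.*

*Proof.* We construct $F$, $C$ and $\Gamma$ in (3). Going backward in time, the recursion chooses a state and copies it onto two sets of diagonal entries. It delays one copy by a stage, and then tests the delayed copy against the next state.

**(a) Blocks.** In part (b) we add to $\mathcal P$ the $2r$ variables $\chi,\chi'\in[-1,1]^r$ and $2r$ equations. Let $K$ and $\ell_0$ be the numbers of circles and affine equations that Lemma 3 gives for a system of that size. They do not depend on the coefficients, so we can fix them now. Put
$$\ell=\ell_0+2r,\qquad e=5r+2K+1+\ell,\qquad \delta=\frac1{100e^2}.$$
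Label the standard basis of $\mathbb R^e$ so that it splits into:

- planes $\operatorname{span}(g_j,g'_j)$ for $j\le r$, which choose the next state;
- lines spanned by $a_j$, by $b_j$ and by $c_j$ for $j\le r$, which store states;
- planes $\operatorname{span}(o_i,o'_i)$ for $i\le K$, which hold the circles;
- one line spanned by $\tau_0$;
- the *test space* $\operatorname{span}(\tau_1,\dots,\tau_\ell)$.

The planes and lines in the first four items are called *blocks*. Give them distinct radii from the list $(e+1)/4e,\dots,2e/4e$, and write $\rho(\xi)$ for the radius of the block containing $\xi$. The radii lie in $(1/4,1/2]$, and their squares differ by at least $1/(8e)$. Let $D$ equal $\rho^2I$ on each block and zero on the test space.

Call a symmetric matrix $X$ *admissible* if $\|X\|\le1$, it preserves each block, it vanishes on the test space, and $X^2=\rho^2I$ on each plane. Such a matrix stores three vectors in $\mathbb R^r$:
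$$\alpha_j(X)=\frac{X[a_j]^2-\rho(a_j)^2}{\delta^2},\qquad
\beta_j(X)=\frac{X[b_j]^2-\rho(b_j)^2}{\delta^2},\qquad
\gamma_j(X)=\frac{\rho(c_j)^2-X[c_j]^2}{\delta^4}.$$

**(b) The test.** Add to $\mathcal P(s,s',z)=0$ the equations
$$\chi_j^2=\rho(c_j)^2-\delta^4s_j,\qquad (\chi'_j)^2=\rho(a_j)^2+\delta^2s'_j ,$$
and apply Lemma 3. For admissible $X$, read the circle points as
$$(p_i,q_i)=\big(X[o_i],\,X[o'_i,o_i]\big)/\rho(o_i).$$
To the $\ell_0$ affine equations, add $2r$ more. They say that the $p$-coordinates representing $\chi_j$ and $\chi'_j$ equal $X[c_j]$ and $X[a_j]$, respectively.

Every quantity in these equations is a fixed multiple of a coordinate of $Xf$, where
$$f=\sum_io_i+\sum_j(a_j+c_j).$$
So the equations can be written as
$$\lambda_l^\top Xf=\mu_l,\qquad l=1,\dots,\ell,\tag{5}$$
where each $\lambda_l$ is supported on the circle planes and the lines of $a_j$ and $c_j$. Scale each equation so that $\mu_l$ and the entries of $\lambda_l$ have absolute value at most one.

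We say that $X$ *passes* if (5) holds. Lemma 3 and (4) give two facts.

- **(P1)** If an admissible $X$ passes, then $\gamma(X)\to\alpha(X)$.
- **(P2)** If $X$ is admissible and $\gamma(X)\to\alpha(X)$, then $X$ can be changed on the circle planes alone into an admissible matrix that passes.

**(c) One backward step.** Define $e\times e$ matrices $F_0$ and $C_0$ by the following table. Both vanish on all other basis vectors.

| $\xi$ | $a_j$ | $b_j$ | $c_j$ | $\tau_0$ | $\tau_l\ (l\ge1)$ |
|---|---|---|---|---|---|
| $F_0\xi$ | $g_j$ | $g'_j$ | $b_j$ | $f$ | $0$ |
| $C_0\xi$ | $-4g_j$ | $4g'_j$ | $0$ | $0$ | $\lambda_l$ |

Let $\Delta$ be the symmetric matrix with
$$\Delta[a_j]=\Delta[b_j]=\rho(g_j)^2,\qquad \Delta[c_j]=\rho(b_j)^2,\qquad \Delta[\tau_0,\tau_l]=\mu_l\quad(l\ge1),$$
and all other entries zero. Put
$$\Psi(X)=F_0^\top X^2F_0+F_0^\top XC_0+C_0^\top XF_0,\qquad \Phi(X)=D+\delta^2\big(\Delta-\Psi(X)\big).$$

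Let $X$ be admissible. Divide the basis vectors in the table into the groups $\{a_j,b_j\}$, $\{c_j\}$ (for each $j$) and $\{\tau_0,\dots,\tau_\ell\}$. Different groups have their images under $F_0$ and $C_0$ in disjoint sets of blocks. Hence $\Psi(X)$ has no entries between different groups. Within a group of the first kind,
$$\Psi(X)[a_j,b_j]=X^2[g_j,g'_j]+4X[g_j,g'_j]-4X[g_j,g'_j]=0 .$$
It follows that $\Phi=\Phi(X)$ agrees with $D$ except in these entries and their transposes:
$$\begin{aligned}
\Phi[a_j]&=\rho(a_j)^2+8\delta^2X[g_j], &\qquad \Phi[\tau_0]&=\rho(\tau_0)^2-\delta^2|Xf|^2,\\
\Phi[b_j]&=\rho(b_j)^2-8\delta^2X[g'_j], & \Phi[\tau_0,\tau_l]&=\delta^2(\mu_l-\lambda_l^\top Xf),\\
\Phi[c_j]&=\rho(c_j)^2-\delta^4\beta_j(X).
\end{aligned}\tag{6}$$

*Claim. The matrix $\Phi(X)$ has a symmetric square root if and only if $X$ passes. In that case the roots are obtained by choosing a root independently on each block. Every root $\tilde X$ is admissible and satisfies*
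$$\alpha_j(\tilde X)=8X[g_j],\qquad \beta_j(\tilde X)=-8X[g'_j],\qquad \gamma(\tilde X)=\beta(X).\tag{7}$$

Suppose $\tilde X^2=\Phi$. For $l\ge1$ we have $|\tilde X\tau_l|^2=\Phi[\tau_l]=0$, so $\Phi\tau_l=0$. By (6), $X$ passes.

Conversely, suppose $X$ passes. Then $\Phi$ is zero on the test space and is a scalar on each block. That scalar differs from $\rho^2$ by at most $8e\delta^2<1/(16e)$. The scalars therefore lie in $(0,1)$ and are distinct, so the blocks and the test space are the eigenspaces of $\Phi$. Any square root commutes with $\Phi$ and preserves these spaces. The claim now follows from (6).

**(d) The terminal condition.** The terminal matrix $I$ is not admissible. We use $e$ further coordinates to correct the first step.

Let $\Delta_1$ be diagonal, with
$$\Delta_1[a_j]=\Delta_1[b_j]=s_{1,j},\qquad \Delta_1[c_j]=-\delta^2s_{0,j},$$
and zeros elsewhere. Put $\Xi=\tfrac12\big(\Delta-\Delta_1-\Psi(I)-I\big)$. Take $d=2e$ and
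$$F=\delta\begin{bmatrix}F_0&0\\I&0\end{bmatrix},\qquad
C=\delta\begin{bmatrix}C_0&0\\\Xi&0\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}D+\delta^2\Delta&0\\0&0\end{bmatrix}+C^\top C .$$

The matrices $F_0,C_0,\Delta,\Delta_1$ have entries of absolute value at most $4$, hence norms at most $4e$. Thus $\|\Psi(I)\|\le48e^2$ and $\|\Xi\|\le29e^2$. Consequently
$$\|\Gamma\|\le\tfrac14+\delta^2(4e+16e^2+841e^4)<1 ,$$
so these matrices define a forecasting game. The construction takes polynomial time. The table gives $F_0^4=0$, whence $F^5=0$ and $(A^1)^6=0$.

The right side of (3) equals $\operatorname{diag}(D+\delta^2\Delta_1,0)$ when $Y_{t+1}=I$. It equals $\operatorname{diag}(\Phi(X),0)$ when $Y_{t+1}=\operatorname{diag}(X,0)$. A symmetric square root of either matrix again has the form $\operatorname{diag}(\cdot,0)$. Writing $Y_{T-k}=\operatorname{diag}(X_k,0)$, we see that (3) is equivalent to
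$$X_1^2=D+\delta^2\Delta_1,\qquad X_{k+1}^2=\Phi(X_k)\quad(1\le k\le T-2).\tag{8}$$
The eigenspace argument in (c) also applies to $X_1$. Its blocks can be chosen independently, it is always admissible, and
$$\gamma(X_1)=s_0,\qquad \alpha(X_1)=\beta(X_1)=s_1 .$$

**(e) An equilibrium gives a run.** Suppose (8) has a solution. By the claim and induction, all $X_k$ are admissible, and $X_1,\dots,X_{T-2}$ pass. By (P1), $\gamma(X_k)\to\alpha(X_k)$ for $k\le T-2$.

For $2\le k\le T-2$, this gives $|\alpha_j(X_k)|\le1$. By (7),
$$|X_{k-1}[g_j]|\le\tfrac18<\rho(g_j).$$
So $X_{k-1}$ is not $\pm\rho(g_j)I$ on the plane of $g_j$. It has the form (4) there and has trace zero. Hence $\beta(X_k)=\alpha(X_k)$ by (7). The same equality holds for $k=1$.

Using (7) again, $\gamma(X_k)=\alpha(X_{k-1})$ for $2\le k\le T-2$. Therefore
$$s_0\to\alpha(X_1)\to\dots\to\alpha(X_{T-2})$$
is a run of length $T-2$.

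**(f) A run gives an equilibrium.** Let $s_0\to\dots\to s_{T-2}$ be a run, and put $s_{T-1}=0$. We choose $X_1,\dots,X_{T-2}$ in order, maintaining
$$\gamma(X_k)=s_{k-1},\qquad \alpha(X_k)=\beta(X_k)=s_k .$$
On the lines, take positive roots. On the plane of $g_j$, take a root of the form (4) with $X_k[g_j]=s_{k+1,j}/8$. On the circle planes, use (P2) to make $X_k$ pass.

By the claim, $\Phi(X_k)$ has a symmetric square root, and (7) preserves the displayed relations. Finally, let $X_{T-1}$ be any symmetric root of $\Phi(X_{T-2})$. This solves (8), and Lemma 2 completes the proof. ∎

**Theorem 2.** *Consider time-invariant forecasting games with $(A^1)^6=0$.*

- **(a)** *For each fixed $T\ge3$, with the dimensions part of the input, deciding whether a linear equilibrium exists is $\exists\mathbb R$-complete.*
- **(b)** *There are fixed dimensions for which deciding whether a linear equilibrium exists for every horizon is $\Pi_1$-complete, and hence undecidable.*
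- **(c)** *There are fixed dimensions for which deciding whether a linear equilibrium exists for a given horizon, written in binary, is NEXP-hard.*

*The same statements hold for Kalman equilibria of general time-invariant games with positive definite costs.*

*Proof.* Membership in $\exists\mathbb R$ follows from Lemmas 1 and 2. So does membership in $\Pi_1$, since sentences over the reals are decidable [22]. By Lemma 2, it suffices to prove hardness for linear equilibria of forecasting games.

**(a)** We use the following result of [19]. It is $\exists\mathbb R$-hard to decide whether a system of equations of the forms $\xi=1$, $\xi+\zeta=\eta$ and $\xi\zeta=1$ has a solution with all variables in $[1/2,2]$.

Substitute $(5+3z_j)/4$ for the $j$th variable to obtain a list $\mathcal P$ involving only $z\in[-1,1]^n$. Take $r=1$ and $s_0=s_1=0$. Runs of every length exist if the equations are solvable, and no run exists otherwise. Theorem 1 gives the reduction.

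**(b), (c)** Fix a possibly nondeterministic one-tape Turing machine with symbols $0,\dots,\sigma-1$, where $0$ is the blank. Assume that it always makes a first move and that this move is forced. Encode a half-tape $\omega$ by
$$\langle\omega\rangle=\sum_{k\ge1}2\omega_k(2\sigma)^{-k}\in[0,1).$$
For a symbol $c$, the number $2\sigma\langle\omega\rangle-2c$ lies in $[0,1]$ exactly when $\omega_1=c$. In that case it is the code of the rest of $\omega$. Prefixing the symbol $c$ changes the code to $(2c+\langle\omega\rangle)/(2\sigma)$.

A configuration is thus a point of $[0,1]^3$. Its coordinates are a rational code for the control state and the codes of the two half-tapes. The right half-tape starts at the scanned cell.

A *case* consists of an instruction and a first symbol of the left half-tape. Each case is described by affine equations in $(s,s',z_1,z_2)$. One equation fixes the control state. Two check the first symbols, by setting $2\sigma\langle\omega\rangle-2c=(1+z_j)/2$. Three more determine $s'$.

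Introduce one further auxiliary variable $\zeta_\kappa$ for each case $\kappa$. Require $\sum_\kappa\zeta_\kappa=1$, and multiply each equation of case $\kappa$ by $\zeta_\kappa$. The resulting quadratic system is solvable exactly when some case holds. So the transitions from the code of a configuration lead exactly to the codes of its successors.

The list $\mathcal P$ depends only on the machine. The input determines the first two configurations $s_0,s_1$. Theorem 1 now maps inputs, in polynomial time, to games of fixed dimensions. For $T\ge3$, the game has a linear equilibrium with horizon $T$ exactly when the machine can run for $T-2$ steps on that input.

For (b), take a deterministic universal machine. If the machine halts, equilibria fail to exist for large $T$. If it does not, they exist for all $T\ge3$, and also for $T=1,2$, since a tail of a solution of (3) is a solution.

For (c), take a machine for a NEXP-complete language whose branches all halt within $2^{q(N)}$ steps on inputs of length $N$, where $q$ is a polynomial. Modify it to run forever after accepting, and set $T=2^{q(N)}+3$. ∎

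Three stages are needed in part (a) for this family. For $T=2$, existence amounts to positive semidefiniteness of the right side of (2), which can be checked in polynomial time. The lower bound in part (c) is unconditional: since $\mathrm{NP}\ne\mathrm{NEXP}$ [23], that problem has no polynomial time algorithm, even a nondeterministic one.

The games of Theorem 1 have vector actions. With time-varying dynamics, which [7] allows, scalar actions already give a hard problem.

**Theorem 3.** *For time-varying forecasting games with $m_1=m_2=1$, $n_1=2$, $n_2=1$ and $J=H=1$, deciding whether a linear equilibrium exists is NP-hard. The same holds for Kalman equilibria.*

*Proof.* Here (2) reads
$$y_T=1,\qquad y_t^2=1-(F_ty_{t+1}+C_t)^2,\qquad y_t\ne-1 .$$
We reduce from PARTITION [24], which asks whether some signed sum $\sum_j\pm\theta_j$ of given positive integers $\theta_1,\dots,\theta_N$ is zero. Let $S=\sum_j\theta_j$ and $T=2N+3$. We list the pairs $(F_t,C_t)$ in the order $t=T-1,\dots,1$.

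The first pair is $(0,1)$, which forces $y=0$. Next, for each $j$, use $(1,\theta_j/2S)$ followed by $(1,0)$. These two steps send $y$ to either of
$$\pm\big(y+\theta_j/2S\big),$$
and to nothing else. The quantities $y+\theta_j/2S$ have absolute value at most $1/2$, so both steps are solvable. The intermediate root can be taken positive.

After these $2N$ steps, the possible values of $y$ are exactly the numbers $\sum_j\pm\theta_j/2S$. The last pair is $(4S,0)$, giving
$$y_1^2=1-4\Big(\sum_j\pm\theta_j\Big)^2 .$$
This is solvable exactly when the signed sum is zero, in which case we take $y_1=1$. ∎

## V. Discussion

### A. Existence

Theorem 2(b) limits how far the existence conditions of [7] can be strengthened. No decidable condition on the matrices characterizes existence for all horizons.

Moreover, every recursively enumerable collection of valid sufficient conditions misses some forecasting game that has equilibria for all horizons. Otherwise, the set of such games and its complement would both be recursively enumerable. This applies to any method based on finite, checkable certificates, such as contraction bounds or invariant semialgebraic sets.

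Trying a computable number of horizons does not help either. In a time-invariant forecasting game, the horizons with a linear equilibrium form an initial segment of the positive integers. When the segment is finite, no computable function of the data bounds its length. Such a bound, together with Lemma 1, would decide the problem in Theorem 2(b).

Our results have three restrictions. They concern exact equilibria, and the test (5) relies on exact equalities, so we make no claim about approximate equilibria or perturbed data. They do not address nonlinear equilibria, or gains that depend on the public history. Finally, the fixed dimensions in Theorem 2 are large, and we have not tried to minimize them.

### B. Steady state

A *steady state* is a time-independent solution $(L^i,M^i,\Sigma^i,V^i)$ of the Kalman equilibrium equations, with the initial and terminal conditions dropped. This is the finite algebraic system proposed in [7, Section V-B] as a description of long-run behavior. Its solvability is decidable. However, knowing a solution exists does not settle existence for long horizons.

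**Corollary 1.** *The problem in Theorem 2(b) remains undecidable when restricted to games that have a steady state.*

*Proof.* Add to the universal machine an unreachable control state that moves right forever on a blank tape. Its blank configuration $s^*$ satisfies $s^*\to s^*$, and the runs from the inputs are unchanged.

Choose an admissible $X$ as follows. On the storage lines, set $\alpha(X)=\beta(X)=\gamma(X)=s^*$. On the plane of $g_j$, use (4) with $X[g_j]=s^*_j/8$. Use (P2) on the circle planes. Finally, choose $X[\tau_0]^2=\rho(\tau_0)^2-\delta^2|Xf|^2$, whose right side does not involve $X[\tau_0]$.

By (6), $X^2=\Phi(X)$. So $Y=\operatorname{diag}(X,0)$ is a constant solution of the recursion in (3).

Use the strategies of Appendix B with the constant gain $I+Y$. They give $\Sigma^i=I$. Since $A^1$ is nilpotent, so are the closed-loop mean dynamics of $(x^i,\hat x)$. The stationary equation for $V^i$ is therefore solved by a finite sum of stage forms. The first-order conditions hold by the calculation in Appendix B. ∎

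## VI. Conclusion

We have shown that the gains of a linear signaling equilibrium can be made to follow the runs of any bounded quadratic transition system. This happens in time-invariant games with positive definite costs and uncontrolled types of finite memory. As a result, solvability of the equations of [7] is $\exists\mathbb R$-complete at three stages when dimensions grow, and solvability for all horizons is undecidable in suitable fixed dimensions. With scalar actions and time-varying dynamics, it is NP-hard. The lower bounds persist under arbitrary off-path beliefs. We leave open whether undecidability also holds for scalar actions, or for nonlinear equilibria.

## Appendix A. Proof of Lemma 1

Take as unknowns $L^i_t,M^i_t,G^i_t,\Sigma^i_t,V^i_t$ and the pseudo-inverses in (1). Each pseudo-inverse is characterized by the four Penrose equations, which are polynomial. The gain and covariance equations in (1) are then polynomial too.

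Fix $i$ and $t$. Given $(u^i_t,x^i_t,\hat x_t)$, the vector $(u_t,x_t,x^i_{t+1},\hat x_{t+1})$ is a linear function of these variables plus a zero-mean term. The covariance of that term does not depend on them. The coefficients of the linear function are polynomials of bounded degree in the data and the unknowns.

The expected stage cost plus cost-to-go is therefore a quadratic form in $(u^i_t,x^i_t,\hat x_t)$ plus a constant. Substituting the prescribed action gives a polynomial equation for $V^i_t$. By backward induction, these equations force $V^i_t\succeq0$.

Since $R^i$ is positive definite, the objective is strictly convex in $u^i_t$. The prescribed action is optimal for all $(x^i_t,\hat x_t)$ exactly when the gradient vanishes there identically. This is one more polynomial matrix equation. In total there are $O(T)$ matrix equations of bounded degree. ∎

## Appendix B. Proof of Lemma 2

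Whenever $L_{t+1}=I+Y_{t+1}$ is defined, put
$$Z_t=JL_{t+1}F_t+E_t=JY_{t+1}F_t+C_t,\qquad \Omega_t=quad(H;Z_t),$$
and put $\Omega_T=0$. In this appendix, $(\hat x_t,\hat x'_t)$ denotes the mean of the belief on player 1's type. We showed in Section III that 2 implies 1.

**Proof that 3 implies 2.** Let $L_t=I+Y_t$, and use the strategies
$$u_t=L_tx_t,\qquad v_t=JL_t\hat x_t+\hat x'_t .\tag{9}$$
By induction, (1) gives $\Sigma^i_t=I$. After any action $u_t$, it also gives
$$(\hat x_{t+1},\hat x'_{t+1})=(F_t\bar x,E_t\bar x),\qquad \bar x=L_t^{-1}u_t .$$
Hence $v_{t+1}=Z_t\bar x$.

Player 2's action affects nothing later, and (9) minimizes her expected stage cost. Player 1's action affects only her stage cost and $v_{t+1}$. She therefore minimizes
$$|L_t\bar x-2x_t|^2+\bar x^\top\Omega_t\bar x$$
over $\bar x$. This function is strictly convex. Its gradient vanishes at $\bar x=x_t$ because
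$$L_t^2-2L_t+\Omega_t=Y_t^2-I+\Omega_t=0 .$$
So (9) is a Kalman equilibrium.

**Proof that 1 implies 3.** Fix a linear equilibrium. Let $\bar x_t(h,u)$ be the mean of $x_t$ under $\nu^1_t[h,u]$. We prove the following by backward induction on $t$.

- The strategies at time $t$ are given by (9) after every history.
- The matrix $L_t$ is symmetric and invertible, and $(L_t-I)^2=I-\Omega_t$.
- For every $h$, we have $\bar x_t(h,u)=L_t^{-1}u$ for Lebesgue-almost every $u$.

Assume these statements at all times after $t$, and fix $h$. Let the players take any actions $u,v$ at time $t$ and then return to equilibrium play.

If $t<T$, consistency and (9) give $v_{t+1}=Z_t\bar x_t(h,u)$. For $s>t$, player 1 plays $u_s=L_sx_s$. The fresh noise gives $x_s$ a density conditional on the public history at time $s$. By the third statement, $v_{s+1}=Z_sx_s$ almost surely for $t<s<T$.

Thus $v$ affects no later cost, and $u$ affects later costs only through $v_{t+1}$. Player 1's equilibrium action must therefore minimize
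$$|u-2x|^2+\varphi(u),\qquad \varphi(u)=quad\big(\Omega_t;\bar x_t(h,u)\big),\tag{10}$$
where $x$ is the first component of her type. The function $\varphi$ is finite everywhere and does not depend on her type. Write her strategy as $u=Lx+L'x'+m$, where only $m$ may depend on $h$.

*First, $L'=0$.* Suppose the types $(x,x')$ and $(\tilde x,\tilde x')$ choose $u$ and $\tilde u$. Adding their optimality inequalities in (10) gives $(u-\tilde u)^\top(x-\tilde x)\ge0$. Hence
$$\xi^\top(L\xi+L'\xi')\ge0\quad\text{for all }\xi,\xi' ,$$
which forces $L'=0$.

*Second, $L$ is invertible.* Suppose $L\xi=0$ with $\xi\ne0$. Every type with $x=\theta\xi$, $\theta\in\mathbb R$, chooses $m$. Comparing this action with $m+\xi$ gives
$$4\theta|\xi|^2\le|m+\xi|^2-|m|^2+\varphi(m+\xi)-\varphi(m)$$
for all $\theta$. This is impossible, whatever the belief after $m+\xi$.

*Third, the recursion holds.* Under $\pi^1_t[h]$, the variable $x$ has an everywhere positive density. Its law is either the Gaussian prior or a convolution with Gaussian noise. Consistency therefore gives $\bar x_t(h,L\xi+m)=\xi$ for almost every $\xi$. By (10),
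$$|Lx+m-2x|^2+x^\top\Omega_tx\ \le\ |L\xi+m-2x|^2+\xi^\top\Omega_t\xi$$
for almost every $(x,\xi)$, and then for every $(x,\xi)$ by continuity. Differentiating the right side at $\xi=x$ yields
$$L^\top(Lx+m-2x)+\Omega_tx=0\quad\text{for all }x .$$
So $m=0$ and $2L^\top=L^\top L+\Omega_t$. The right side is symmetric, so $L$ is symmetric and $(L-I)^2=I-\Omega_t$. At $t=T$, the function (10) has the unique minimizer $u=2x$, so $L_T=2I$.

Finally, player 2's action affects only her stage cost. It must equal her conditional mean of $Ju_t+x'_t$, which is (9). This completes the induction, and $Y_t=L_t-I$ satisfies statement 3. ∎

## Appendix C. Proof of Lemma 3

Represent the $N$ variables by $p_1,\dots,p_N$. Each ranges over $[-1,1]$.

*Inversion.* Let $a$ be an affine function of coordinates already introduced. Add two unit circles $(p,q)$ and $(p',q')$, with the equations
$$3q=5q',\qquad 4a=5p'+3p .$$
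Define the affine function $a^*=(5p'-3p)/4$. Every solution satisfies
$$16aa^*=25(p')^2-9p^2=25-25(q')^2-9+9q^2=16 ,$$
so $a^*=1/a$. Conversely, if $a\in[1/2,2]$, a solution is
$$p=\tfrac23\big(a-\tfrac1a\big),\qquad p'=\tfrac25\big(a+\tfrac1a\big),\qquad q=\sqrt{1-p^2},\qquad q'=\tfrac35q .$$

*Squaring.* Let $y$ be an affine function with $|y|\le1/2$. Three inversions give the affine functions
$$b=\tfrac12\big((1+y)^*+(1-y)^*\big)=\frac1{1-y^2},\qquad 1-b^*=y^2 .$$
The inverted quantities $1+y$, $1-y$ and $b$ all lie in $[1/2,2]$. So the added equations are solvable and impose no restriction on $y$.

*Products.* For each $j\le j'\le N$, use
$$p_jp_{j'}=4\Big(\frac{p_j+p_{j'}}4\Big)^2-4\Big(\frac{p_j-p_{j'}}4\Big)^2 .$$
Each product is now represented by an affine function, at the cost of 12 circles and 12 equations. Substituting these functions makes the given equations affine. The construction has $K=N+6N(N+1)$ circles, and $6N(N+1)$ equations in addition to the given ones. ∎

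## References

[1] P. R. Kumar and P. Varaiya, *Stochastic Systems: Estimation, Identification, and Adaptive Control*. Prentice-Hall, 1986.

[2] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, pp. 131–147, 1968.

[3] C. H. Papadimitriou and J. N. Tsitsiklis, "Intractable problems in control theory," *SIAM J. Control Optim.*, vol. 24, pp. 639–654, 1986.

[4] V. D. Blondel and J. N. Tsitsiklis, "A survey of computational complexity results in systems and control," *Automatica*, vol. 36, pp. 1249–1274, 2000.

[5] D. Fudenberg and J. Tirole, *Game Theory*. MIT Press, 1991.

[6] A. Gupta, A. Nayyar, C. Langbort, and T. Başar, "Common information based Markov perfect equilibria for linear-Gaussian games with asymmetric information," *SIAM J. Control Optim.*, vol. 52, pp. 3228–3260, 2014.

[7] D. Vasal and A. Anastasopoulos, "Signaling equilibria for dynamic LQG games with asymmetric information," arXiv:1606.04960, 2016.

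[8] D. Vasal, A. Sinha, and A. Anastasopoulos, "A systematic process for evaluating structured perfect Bayesian equilibria in dynamic games with asymmetric information," *IEEE Trans. Automat. Control*, vol. 64, pp. 81–96, 2019.

[9] N. Heydaribeni and A. Anastasopoulos, "Linear equilibria for dynamic LQG games with asymmetric information and dependent types," arXiv:1909.04834, 2019.

[10] Y. Guan, I. Shames, and T. Summers, "Forward-backward dynamic programming for LQG dynamic games with partial and asymmetric information," arXiv:2603.18304, 2026.

[11] A. M. Manelli, "Cheap talk and sequential equilibria in signaling games," *Econometrica*, vol. 64, pp. 917–942, 1996.

[12] D. Tang, H. Tavafoghi, V. Subramanian, A. Nayyar, and D. Teneketzis, "Dynamic games among teams with delayed intra-team information sharing," arXiv:2102.11920, 2021.

[13] M. Schaefer and D. Štefankovič, "Fixed points, Nash equilibria, and the existential theory of the reals," *Theory Comput. Syst.*, vol. 60, pp. 172–193, 2017.

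[14] K. A. Hansen and S. C. Sølvsten, "Existential theory of the reals completeness of stationary Nash equilibria in perfect information stochastic games," arXiv:2006.08314, 2020.

[15] M. Ummels and D. Wojtczak, "The complexity of Nash equilibria in stochastic multiplayer games," *Log. Methods Comput. Sci.*, vol. 7, no. 3, 2011.

[16] B. D. Bernheim, "A theory of conformity," *J. Political Economy*, vol. 102, pp. 841–877, 1994.

[17] G. J. Mailath, "Incentive compatibility in signaling games with a continuum of types," *Econometrica*, vol. 55, pp. 1349–1365, 1987.

[18] M. Kapovich and J. J. Millson, "Universality theorems for configuration spaces of planar linkages," *Topology*, vol. 41, pp. 1051–1107, 2002.

[19] M. Abrahamsen, A. Adamaszek, and T. Miltzow, "The art gallery problem is ∃ℝ-complete," *J. ACM*, vol. 69, no. 1, 2022.

[20] C. Moore, "Unpredictability and undecidability in dynamical systems," *Phys. Rev. Lett.*, vol. 64, pp. 2354–2357, 1990.

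[21] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," *Theoret. Comput. Sci.*, vol. 132, pp. 113–128, 1994.

[22] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[23] J. I. Seiferas, M. J. Fischer, and A. R. Meyer, "Separating nondeterministic time complexity classes," *J. ACM*, vol. 25, pp. 146–167, 1978.

[24] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972, pp. 85–103.
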